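# Distance correlation under measurement error on infinite dimensional Hilbert spaces: a square root law and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent measurement errors cannot increase the distance covariance of two Hilbert space valued random variables, but they can increase the distance correlation. We ask by how much, and show that the answer depends on the reference measure. For a Gaussian reference measure and errors that are mixtures of centered Gaussians, the squared distance correlation of the observations is at most 20 times the distance correlation of the error-free variables. This square root law is sharp up to the constant, and it requires no condition on moments, dimension or noise level. For the Laplace reference measure, Gaussian errors can raise the distance correlation from nearly 0 to nearly 1. Every elliptical reference measure shows one of these two behaviors, and we give an exact criterion. For arbitrary errors and a Gaussian reference measure, the distance correlation can rise from nearly 0 to nearly 1/4, but not to nearly 1. In the two-sample problem a cube root law holds for all errors. Its proof rests on a dimension-free $L^q$ inequality for characteristic functionals.

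## 1 Introduction

Suppose that a pair $(X,Y)$ can only be observed through
$$\tilde X=X+U,\qquad \tilde Y=Y+V, \tag{1.1}$$
where $U$, $V$ and $(X,Y)$ are independent. It has been known since Spearman (1904) that such errors shrink Pearson's correlation towards zero. A strong correlation between the observations therefore implies a strong correlation between the variables of interest.

For functional and heavy-tailed data, Dette and Tang (2024) introduced distance covariances and correlations on a Hilbert space $\mathcal H$ that need no moments. They are indexed by a reference measure $\nu$, the two main examples being Gaussian and Laplace measures. Those authors show that errors with non-vanishing characteristic functionals do not change whether the distance covariance is zero. This leaves open a quantitative question: *how much distance correlation can be created by measurement error?*

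**Main contributions.** For Gaussian $\nu$ and errors that are mixtures of centered Gaussians, we prove
$$\mathrm{dCor}^2_\nu(\tilde X,\tilde Y)\le 20\,\mathrm{dCor}_\nu(X,Y),$$
and we show that this is optimal up to the constant. We determine all elliptical reference measures that admit a bound of this form. All others, including the Laplace measure, allow almost perfect spurious correlation. For errors with an arbitrary distribution, the two testing problems behave differently. A power law holds in the two-sample problem and fails in the independence problem.

**Related works.** For the Euclidean distance correlation of Székely et al. (2007), it is known that noise cannot increase the numerator (Székely and Rizzo, 2009) and can decrease the denominator (Edelmann et al., 2020). Çamkıran (2023) gives an example in which the ratio increases. Milošević and Petrović (2026) construct independence tests for contaminated data. Sajadi (2026) studies, for a fixed distribution, the attenuation of the Hilbert–Schmidt independence criterion by Gaussian errors. We are not aware of earlier bounds on the increase of the normalized coefficient that are uniform over distributions. For Gaussian $\nu$, the coefficient $\mathrm{dCor}_\nu^2$ is the centered alignment of two Gaussian kernels (Cortes et al., 2012), so our results also apply to that quantity.

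El Karoui (2010) observed that high-dimensional spherical noise shifts the argument of a radial kernel, and hence merely rescales a Gaussian kernel. Our counterexamples for non-Gaussian $\nu$ use this mechanism. Our $L^q$ inequality combines the theorem of Beckner (1975) with a stochastic control argument for convexity taken from Chen (2023); see also Auffinger and Chen (2015).

**Organization.** Section 2 treats Gaussian mixture errors and Section 3 treats arbitrary errors. All proofs are in the supplementary material.

## 2 Distance correlation in presence of Gaussian mixture errors

Let $\mathcal H$ be a real separable infinite dimensional Hilbert space. For a finite measure $\mu$ write $\varphi_\mu(x)=\int e^{\mathrm i\langle x,w\rangle}\mu(\mathrm dw)$, and let $\varphi_X$ be the characteristic functional of $X$. Primes on random variables denote independent copies, and $\|F\|_p=(\mathbb E|F|^p)^{1/p}$. For a function $F$ of $(X,X')$, the double centering
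$$\mathcal DF=F-\mathbb E[F\mid X]-\mathbb E[F\mid X']+\mathbb EF$$
is an orthogonal projection in $L^2$. For symmetric $\mu$ put
$$A^X_\mu=\mathcal D\varphi_\mu(X-X'),\qquad \mathrm{dVar}_\mu(X)=\|A^X_\mu\|_2 .$$
Fubini's theorem gives, for finite symmetric $\mu_1,\mu_2$,
$$\int_{\mathcal H^2}|\varphi_{X,Y}-\varphi_X\otimes\varphi_Y|^2\,\mathrm d(\mu_1\otimes\mu_2)=\mathbb E[A^X_{\mu_1} A^Y_{\mu_2}]. \tag{2.1}$$
For $\mu_1=\mu_2=\nu$ this is $\mathrm{dCov}^2_\nu(X,Y)$. Following Dette and Tang (2024), let
$$\mathrm{dCor}^2_\nu(X,Y)=\frac{\mathrm{dCov}^2_\nu(X,Y)}{\mathrm{dVar}_\nu(X)\,\mathrm{dVar}_\nu(Y)}\in[0,1],\qquad 0/0:=0 .$$

Fix a self-adjoint, strictly positive trace-class operator $C$. Let $\gamma_t$ be the centered Gaussian measure with covariance $tC$, and put $\gamma=\gamma_1$. We write
$$[x,y]=\langle Cx,y\rangle,\qquad |x|^2=[x,x],\qquad k(x)=\varphi_\gamma(x)=e^{-|x|^2/2}.$$

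**Assumption 1.** Each of the errors $U,V$ is centered Gaussian, possibly degenerate, conditionally on some random element.

This covers Gaussian and Laplace errors, as well as convergent series with independent Cauchy or Student coefficients.

### 2.1 Gaussian reference measure

Our first main result is proved in Section A.3 of the supplementary material.

**Theorem 2.1.**

*(i) Under Assumption 1, every pair $(X,Y)$ satisfies*
$$\mathrm{dCor}^2_\gamma(\tilde X,\tilde Y)\le 20\,\mathrm{dCor}_\gamma(X,Y).$$

*(ii) For every $r\in(0,1)$ there are a pair $(X,Y)$ and centered Gaussian errors with*
$$\mathrm{dCor}_\gamma(X,Y)\le r,\qquad \mathrm{dCor}^2_\gamma(\tilde X,\tilde Y)\ge r/3 .$$

Thus noise can multiply the distance correlation by an arbitrarily large factor, but it cannot take it beyond the order of its square root.

The difficulty in (i) is that noise may shrink both numerator and denominator by a factor that is exponentially small in its effective dimension. The following proposition, proved in Section A.2, shows that a single number $\alpha$ controls both effects. This number cancels when the two bounds are multiplied.

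**Proposition 2.2.** *Let $\alpha=\|k(U-U')\|_2$ and $a=|\varphi_U|^2$.*

*(i) For every error $U$, we have $\alpha\,\mathrm{dVar}_\gamma(X)\le10\,\mathrm{dVar}_\gamma(\tilde X)$.*

*(ii) Under Assumption 1, we have $\mathrm{dVar}_{a^2\gamma}(X)\le2\alpha\,\mathrm{dVar}_\gamma(\tilde X)$, where $a^2\gamma$ is the measure with $\gamma$-density $a^2$.*

### 2.2 Laplace and other elliptical reference measures

We call $\nu$ *elliptical* if $\nu=\mathbb E\gamma_T$ for a random variable $T>0$. Such a measure is symmetric and has full support, and
$$\varphi_\nu(x)=f(|x|^2/2),\qquad f(r)=\mathbb Ee^{-rT}.$$
A standard exponential $T$ gives the Laplace measure. Let $t_0$ be the essential infimum of $T$ and $p_0=\mathrm P(T=t_0)$. The following dichotomy is proved in Section A.4.

**Theorem 2.3.** *Let $\nu$ be elliptical.*

*(i) If $p_0>0$ and $\mathbb ET^2<\infty$, then under Assumption 1*
$$\mathrm{dCor}^2_\nu(\tilde X,\tilde Y)\le80\Big(\frac{\mathbb ET^2}{p_0t_0^2}\Big)^2\mathrm{dCor}_\nu(X,Y).$$

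*(ii) In all other cases, for every $\varepsilon>0$ there are a pair $(X,Y)$ and centered Gaussian errors with*
$$\mathrm{dCor}_\nu(X,Y)<\varepsilon,\qquad\mathrm{dCor}_\nu(\tilde X,\tilde Y)>1-\varepsilon .$$
*If $p_0=0$, one can take $V=0$ and $Y$ uniform on two points.*

**Example 2.4.** The Laplace measure has $p_0=0$, so it falls under (ii). Replacing its mixing variable $T$ by $\max(T,t_0)$, for any $t_0>0$, restores the square root law. The kernel remains explicit:
$$f(r)=e^{-t_0r}\{1-e^{-t_0}+e^{-t_0}(1+r)^{-1}\}.$$

**Remark 2.5.** Under independence, $n$ times the empirical squared distance covariance of $n$ observations has a limit law with variance $2\,\mathrm{dVar}^2_\nu(X)\,\mathrm{dVar}^2_\nu(Y)$. Hence $n\,\mathrm{dCor}^2_\nu/\sqrt2$ measures the signal of the independence test in units of the null standard deviation. Our results concern this population ratio, not finite-sample power.

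## 3 Errors with an arbitrary distribution

### 3.1 Measuring dependence

Assumption 1 cannot be dropped from Theorem 2.1. Nevertheless, the Gaussian reference measure never produces the extreme behavior of Theorem 2.3(ii). Both facts are proved in Section A.5.

**Theorem 3.1.**

*(i) There is an absolute constant $c$ such that, for all $(X,Y)$ and all errors,*
$$1-\mathrm{dCor}^2_\gamma(X,Y)\le c\,\{1-\mathrm{dCor}^2_\gamma(\tilde X,\tilde Y)\}^{1/2}.$$

*(ii) For every $\varepsilon>0$ there are a pair $(X,Y)$ and symmetric, finitely supported errors with*
$$\mathrm{dCor}_\gamma(X,Y)<\varepsilon,\qquad\mathrm{dCor}_\gamma(\tilde X,\tilde Y)>\tfrac14-\varepsilon .$$

### 3.2 The two-sample problem

Let $S$ be a uniform random sign, and let $X$ have law $\mathbb P$ given $S=1$ and law $\mathbb Q$ given $S=-1$. The energy distance satisfies
$$\mathrm{Ed}^2_\nu(\mathbb P,\mathbb Q)=\int|\varphi_{\mathbb P}-\varphi_{\mathbb Q}|^2\,\mathrm d\nu=4\,\mathbb E[A^X_\nu SS'].$$
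Its standardized version is
$$\mathrm{SNR}_\nu(\mathbb P,\mathbb Q)=\frac{\mathrm{Ed}^2_\nu(\mathbb P,\mathbb Q)}{4\,\mathrm{dVar}_\nu(X)}=\mathrm{dCor}^2_\nu(X,Se)\in[0,1], \tag{3.1}$$
where $e\ne0$ is arbitrary. Let $\tilde{\mathbb P},\tilde{\mathbb Q}$ be the convolutions of $\mathbb P,\mathbb Q$ with the law of $U$. By Theorem 2.3, noise can raise the Laplace version of (3.1) from nearly 0 to nearly 1. The Gaussian version obeys a power law for every error distribution; see Section A.7.

**Theorem 3.2.** *For all $\mathbb P,\mathbb Q$ and every error $U$,*
$$\mathrm{SNR}_\gamma(\tilde{\mathbb P},\tilde{\mathbb Q})\le41\,\mathrm{SNR}_\gamma(\mathbb P,\mathbb Q)^{1/3}.$$
*Under Assumption 1 the exponent $1/3$ can be replaced by $1/2$. No exponent larger than $1/2$ is possible, even for Gaussian errors and with a larger constant.*

The main tool is the following inequality, proved in Section A.6.

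**Proposition 3.3.** *Let $q\ge2$, let $\mu$ be a finite positive measure on $\mathcal H$, and let $g>0$ be measurable and bounded away from $0$ and $\infty$. Then*
$$\|\varphi_\mu\|_{L^q(\gamma)}^{2(q-1)}\le\Big(\int g\,\mathrm d\mu\Big)^{2(q-2)}\iint\frac{k(x-y)^{q-1}}{\{g(x)g(y)\}^{q-2}}\,\mu(\mathrm dx)\,\mu(\mathrm dy).$$
*In particular, $\|\varphi_X\|^2_{L^q(\gamma)}\le\|k(X-X')\|_{q-1}$ for every $X$.*

**Remark 3.4.** The numerical constants have not been optimized. For arbitrary errors we leave two values undetermined. The best exponent in Theorem 3.2 lies in $[1/3,1/2]$. By Theorem 3.1, the largest Gaussian distance correlation that can be created from a vanishingly small one lies in $[1/4,1)$.

---

# Supplementary Material

Section A contains the proofs of the main results. Two lemmas used there are proved in Section B. The vectors $e_1,e_2,\dots$ are orthonormal with respect to $[\cdot,\cdot]$, and $c$ denotes absolute constants.

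## A Proof of main results

### A.1 Useful lemmas and definitions

Put $Z=X-X'$, $W=U-U'$, $K=k(Z)$, and
$$\sigma=\|K\|_2,\qquad m=\mathbb EK,\qquad v=\mathrm{dVar}_\gamma(X)\le\sigma .$$
A tilde marks the corresponding object for $\tilde X$. We identify functions of $(X,X')$ with integral operators on $L^2(\mathbb P^X)$.

By (2.1), $\mathrm{dVar}_\mu(X)$ is increasing in $\mu$. Since $A^X_\mu$ is linear in $\mu$, we also have $\mathrm{dVar}_{\mathbb E\mu}(X)\le\mathbb E\,\mathrm{dVar}_\mu(X)$ for a random measure $\mu$. Since $\mathcal D$ is a contraction, all square integrable $F,g_1,g_2$ satisfy
$$\|\mathcal DF\|_2\le\|F-g_1\otimes g_2\|_2+\{\mathrm{Var}\,g_1(X)\,\mathrm{Var}\,g_2(X)\}^{1/2}. \tag{A.1}$$
The first lemma shows that (A.1) is essentially attained for $F=K$.

**Lemma A.1.** *There is a continuous $h:\mathcal H\to(0,1]$ such that $K_0=K-h\otimes h$ is positive semidefinite and $\delta=\|K_0\|_2$ is the Hilbert–Schmidt distance from $K$ to the operators of rank one. Moreover,*
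$$\max\{\delta,\ \mathrm{Var}\,h(X),\ \sigma-m\}\le v\le2\delta+\sigma-m .$$

Let $K_\pm=k(Z\pm W)$. Both variables are distributed as $\tilde K$, so Lemma A.1 gives
$$\mathbb E(K_\pm-\tilde\sigma)^2=2\tilde\sigma(\tilde\sigma-\tilde m)\le2\tilde\sigma\tilde v. \tag{A.2}$$

The second lemma is used to construct examples.

**Lemma A.2.** *Let $(\xi_1,\xi_2)$ have equal marginals, let $U,V$ have the same law, and let $\lambda>0$. Put $Z_i=\xi_i-\xi_i'$. Let $W_1,W_2$ be independent copies of $W$, independent of $(Z_1,Z_2)$. Then there is a sequence of pairs $(X,Y)$ along which*
$$\mathrm{dCor}^2_\gamma(X,Y)\to\frac{\mathbb E[k(Z_1)k(Z_2)]}{\mathbb E[k(Z_1)^2]+\lambda},\qquad
\mathrm{dCor}^2_\gamma(\tilde X,\tilde Y)\to\frac{\mathbb E[k(Z_1+W_1)k(Z_2+W_2)]}{\mathbb E[k(Z_1+W_1)^2]+\lambda\,\mathbb E[k(W_1)^2]}.$$

We also use three known results.

**(F1)** (Beckner, 1975.) For $q\ge2$ and $r=q/(q-1)$, the ratio $\|\hat G\|_{L^q(\mathbb R^d)}/\|G\|_{L^r(\mathbb R^d)}$ is maximized by Gaussian functions $G$. Here $\hat G$ is the Fourier transform.

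**(F2)** (Boué and Dupuis, 1998; in this form, Lemma 1 of Chen, 2023.) Let $B$ be a standard Brownian motion in $\mathbb R^d$, let $F$ be Lipschitz, and let $s>0$. Then
$$\frac1s\log\mathbb Ee^{sF(B_1)}=\sup_u\mathbb E\Big[F\Big(B_1+s\int_0^1u_t\,\mathrm dt\Big)-\frac s2\int_0^1|u_t|^2\,\mathrm dt\Big],$$
where $u$ ranges over the progressively measurable square integrable processes.

**(F3)** (Ricard and Xu, 2016.) For $1<p\le2$ and any random variable $F\in L^p$,
$$\|F\|_p^2\ge|\mathbb EF|^2+(p-1)\|F-\mathbb EF\|_p^2.$$

### A.2 Proof of Proposition 2.2

**Part (i).** We bound the two terms in $v\le2\delta+(\sigma-m)$ separately.

**Step 1.** By the parallelogram law, $k(Z)k(W)=\sqrt{K_+K_-}$, which lies between $K_+$ and $K_-$. Conditioning on $W$ and using (A.2), we obtain
$$\alpha^2\sigma(\sigma-m)\le\alpha^2\,\mathrm{Var}\,K\le\mathbb E\{k(Z)k(W)-\tilde\sigma\}^2\le4\tilde\sigma\tilde v. \tag{A.3}$$

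**Step 2.** For a kernel $F$ with singular values $s_1\ge s_2\ge\cdots$, let
$$\mathcal E(F)^2=\sum_{i<j}s_i^2s_j^2=\tfrac14\,\mathbb E\big[\{\det(F(X_i,X_j'))_{i,j\le2}\}^2\big],$$
where $X_1,X_2,X_1',X_2'$ are independent copies of $X$. The second equality follows by expanding the square. From the first expression,
$$\mathcal E(K)\ge\sigma\delta/\sqrt2,\qquad \mathcal E(F)\le\|F\|_2\,\|F-g_1\otimes g_2\|_2\quad\text{for all }g_1,g_2 .$$
Consider the shifted kernel
$$F_w(x,x')=k(x-x'+w)=k(w)\,e^{-[w,x]}\,k(x-x')\,e^{[w,x']}.$$
Its determinant equals that of $K$ times $k(w)^2e^{-\ell}$, where $\ell=[w,X_1+X_2-X_1'-X_2']$. Exchanging primed and unprimed variables preserves the determinant of $K$ and changes the sign of $\ell$. Since $\cosh2\ell\ge1$, it follows that $\mathcal E(F_w)\ge k(w)^2\mathcal E(K)$.

Take $w=u-u'$, $g_1=\tilde h(\cdot+u)$ and $g_2=\tilde h(\cdot+u')$, and integrate with respect to the law of $(U,U')$. The Cauchy–Schwarz inequality gives
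$$\alpha^2\sigma\delta\le\sqrt2\,\tilde\sigma\tilde\delta\le\sqrt2\,\tilde\sigma\tilde v. \tag{A.4}$$

**Step 3.** By (A.3) and (A.4), $\alpha^2\sigma v\le7\tilde\sigma\tilde v$. Moreover,
$$\alpha^2\sigma^2=\mathbb E[K_+K_-]=\tilde\sigma^2-\tfrac12\mathbb E(K_+-K_-)^2,$$
so (A.2) yields $\tilde\sigma^2-4\tilde\sigma\tilde v\le\alpha^2\sigma^2\le\tilde\sigma^2$. If $\tilde v\ge\tilde\sigma/10$, then $\alpha v\le\alpha\sigma\le\tilde\sigma\le10\tilde v$. Otherwise $\alpha\sigma\ge0.7\,\tilde\sigma$, and $\alpha v\le7\tilde\sigma\tilde v/(\alpha\sigma)\le10\tilde v$.

**Part (ii).** First let $G$ be centered Gaussian, and let $\Gamma$ be the covariance of $C^{1/2}G$. Then
$$\mathbb Ek(z+G)=\det(I+\Gamma)^{-1/2}\exp\{-\tfrac12\langle(I+\Gamma)^{-1}C^{1/2}z,C^{1/2}z\rangle\}.$$
Since $k(x)^2=k(\sqrt2x)$, this implies
$$\mathbb Ek(z+G+G')=\|k(G)\|_2\,\|k(z+G)\|_2. \tag{A.5}$$

Now let $U$ be centered Gaussian given $\theta$, with $(\theta,U)$ independent of $X$. Put $\Theta=(\theta,\theta')$ and
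$$a_\Theta(w)=\mathbb E[e^{\mathrm i\langle W,w\rangle}\mid\Theta]>0,\qquad H_\Theta(z)=\mathbb E[k(z+W)^2\mid\Theta]^{1/2}.$$
Then $a^2=(\mathbb Ea_\Theta)^2\le\mathbb E[a_\Theta^2]$ and $\mathbb E[H_\Theta(0)^2]=\alpha^2$. By (A.5), the measure $a_\Theta^2\gamma$ has characteristic functional $H_\Theta(0)H_\Theta$. Hence
$$\mathrm{dVar}_{a^2\gamma}(X)\le\mathbb E_\Theta\big[H_\Theta(0)\,\|\mathcal DH_\Theta(Z)\|_2\big]\le\alpha\,\big\{\mathbb E_\Theta\|\mathcal DH_\Theta(Z)\|_2^2\big\}^{1/2}, \tag{A.6}$$
where the inner norms are taken for fixed $\Theta$.

Let $g_\theta(x)=\mathbb E[\tilde h(x+U)^2\mid\theta]^{1/2}$. The triangle inequality in the conditional $L^2$ space gives
$$|H_\Theta(x-x')-g_\theta(x)g_{\theta'}(x')|^2\le\mathbb E[\tilde K_0(x+U,x'+U')^2\mid\Theta].$$
The variable $g_\theta(X)$ has the same second moment as $\tilde h(\tilde X)$, and its mean is at least as large. Therefore $\mathbb E\,\mathrm{Var}(g_\theta(X)\mid\theta)\le\mathrm{Var}\,\tilde h(\tilde X)$. By (A.1), Minkowski's inequality and the independence of $\theta$ and $\theta'$, the right side of (A.6) is at most
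$$\alpha\{\tilde\delta+\mathrm{Var}\,\tilde h(\tilde X)\}\le2\alpha\tilde v.\qquad\square$$

### A.3 Proof of Theorem 2.1

For (i), we may assume that the distance variances of $X$ and $Y$ are positive, since otherwise both distance covariances vanish. Put $b=|\varphi_V|^2$ and $\Delta=\varphi_{X,Y}-\varphi_X\otimes\varphi_Y$. For any symmetric $\nu$, (2.1) and two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathrm{dCov}^2_\nu(\tilde X,\tilde Y)&=\int|\Delta|^2(a\otimes b)\,\mathrm d(\nu\otimes\nu)\\
&\le\mathrm{dCov}_\nu(X,Y)\Big\{\int|\Delta|^2(a^2\otimes b^2)\,\mathrm d(\nu\otimes\nu)\Big\}^{1/2}\\
&\le\mathrm{dCov}_\nu(X,Y)\,\{\mathrm{dVar}_{a^2\nu}(X)\,\mathrm{dVar}_{b^2\nu}(Y)\}^{1/2}.\end{aligned}$$
Consequently $\mathrm{dCor}^2_\nu(\tilde X,\tilde Y)\le c_\nu\,\mathrm{dCor}_\nu(X,Y)$, provided that
$$\mathrm{dVar}_\nu(X)\,\mathrm{dVar}_{a^2\nu}(X)\le c_\nu\,\mathrm{dVar}^2_\nu(\tilde X) \tag{A.7}$$
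and the same holds for $Y$. Proposition 2.2 gives (A.7) with $c_\gamma=20$.

For (ii), let $\tau=r^{-2}-1$. Apply Lemma A.2 with $\lambda=1$, taking $\xi_1,\xi_2,U$ to be independent $N(0,\tau/2)$ multiples of $e_1$. The two limits are
$$\frac{(1+\tau)^{-1}}{(1+2\tau)^{-1/2}+1}<r^2,\qquad
\frac{(1+2\tau)^{-1}}{(1+4\tau)^{-1/2}+(1+2\tau)^{-1/2}}\ge\frac r{2\sqrt2}>\frac r3.\qquad\square$$

### A.4 Proof of Theorem 2.3

**Part (i).** Let $v_t,\tilde v_t,\alpha_t$ denote $v,\tilde v,\alpha$ with $C$ replaced by $tC$. Take $h$ and $\delta$ from Lemma A.1 at scale $t_0$, and let $s=t/t_0\ge1$. The kernel at scale $t$ is the $s$-th power of the kernel at scale $t_0$, and $y\mapsto y^s$ is $s$-Lipschitz on $[0,1]$. Thus (A.1) with $g_1=g_2=h^s$ gives
$$v_t\le s\delta+s^2\,\mathrm{Var}\,h(X)\le2s^2v_{t_0}.$$
The same bound holds for $\tilde X$. Put $m_2=\mathbb ET^2/t_0^2$. Since $\alpha_t\le\alpha_{t_0}$, Proposition 2.2(ii) yields
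$$\mathrm{dVar}_\nu(X)\le2m_2v_{t_0},\qquad\mathrm{dVar}_{a^2\nu}(X)\le\mathbb E[2\alpha_T\tilde v_T]\le4m_2\alpha_{t_0}\tilde v_{t_0}.$$
By Proposition 2.2(i), the product is at most $80m_2^2\tilde v_{t_0}^2$. Finally, $\nu\ge p_0\gamma_{t_0}$ implies $\mathrm{dVar}_\nu(\tilde X)\ge p_0\tilde v_{t_0}$. This proves (A.7) with the stated constant.

**Part (ii).** Let $\xi,\xi^*$ be independent copies of $d^{-1/2}\sum_{i=2}^{d+1}\zeta_ie_i$, with independent standard normal $\zeta_i$. Take
$$X=LJe_1+\sqrt u\,\xi,\qquad U=\sqrt\omega\,\xi^*.$$
Here $\omega\ge0$ is a constant, and $(J,u)$ takes finitely many values in $\mathbb Z\times[0,\infty)$ and is independent of $(\xi,\xi^*)$. As $d,L\to\infty$, the law of large numbers gives
$$\varphi_\nu(\tilde X-\tilde X')\to\mathbf 1\{J=J'\}\,f\Big(\omega+\frac{u+u'}2\Big)\quad\text{in probability}. \tag{A.8}$$
By bounded convergence, it suffices to compute distance correlations with this limiting kernel. The error-free case is $\omega=0$. Below, $S$ is a uniform sign and $I$ is an independent Bernoulli($p$) variable.

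*Case 1: $p_0=0$.* Take $J=(1-I)S$, $u=(1-I)u_0$, $Y=Se_1$ and $V=0$. With $\beta=f(\omega+u_0)/f(\omega)$, the double centering of the limit in (A.8) is
$$\tfrac12f(\omega)\{\beta JJ'+(2+\beta)(I-p)(I'-p)\}.$$
The two terms are orthogonal, and $A^Y_\nu$ is a positive multiple of $SS'$. The limiting squared distance correlation is therefore
$$\frac{(1-p)\beta}{\sqrt{\beta^2+(2+\beta)^2p^2}}. \tag{A.9}$$
Put $x=e^{t_0u_0}f(u_0)$ and $p=\sqrt x\,e^{-t_0u_0}$. For $\omega=0$ we have $\beta=f(u_0)$, so (A.9) is at most $\beta/p=\sqrt x$.

As $\omega\to\infty$, the law of $T$ tilted by $e^{-\omega T}$ concentrates at $t_0$. Hence $\beta\to e^{-t_0u_0}$, and the limit of (A.9) is at least $(1-\sqrt x)/\sqrt{1+9x}$. Since $x\to p_0=0$ as $u_0\to\infty$, the claim follows.

*Case 2: $\mathbb ET^2=\infty$.* Take $J=I$ and $u=\eta(1+S)$ with $\eta>0$. Define $Y$ and $V$ in the same way, using the same $I$ and independent copies of all other variables. The limit in (A.8) equals
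$$\mathbf 1\{I=I'\}\{b_0+b_1(S+S')+b_2SS'\},$$
where, with $f_j=f(\omega+j\eta)$,
$$4b_0=f_0+2f_1+f_2,\qquad4b_1=f_2-f_0,\qquad4b_2=f_0-2f_1+f_2 .$$
After double centering, the four terms with factors $1,S,S',SS'$ are orthogonal. Only the first is correlated with the kernel of $Y$. With $\kappa=p(1-p)$, the limiting squared distance correlation is
$$\frac{4b_0^2\kappa^2}{4b_0^2\kappa^2+2b_1^2\kappa+b_2^2(1-2\kappa)}. \tag{A.10}$$
For $\omega=0$ we have $b_2=b^*:=\frac14\mathbb E(1-e^{-\eta T})^2$. As $\eta\to0$, Fatou's lemma gives $b^*/\eta^2\to\infty$. Choose $p$ such that $\kappa=\eta\sqrt{b^*}$. Then (A.10) is at most $8\eta^2/b^*\to0$.

For $\omega=1$, smoothness of $f$ on $(0,\infty)$ gives $b_0\to f(1)>0$, $b_1=O(\eta)$ and $b_2=O(\eta^2)$. Since $\eta^2/\kappa\to0$, (A.10) tends to 1. $\square$

### A.5 Proof of Theorem 3.1

**Part (i).** Write $A=A^X_\gamma$ and $\bar k(z)=\mathbb Ek(z+W)$, and put
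$$\bar A=\mathbb E[\tilde A\mid X,X']=\mathcal D\bar k(Z),\qquad\epsilon=\|\tilde A-\bar A\|_2\le\tilde v\le\tilde\sigma .$$
We first show that
$$\|\bar A-\bar k(0)A\|_2\le c\sqrt{\epsilon\tilde v}. \tag{A.11}$$
With $F_w$ as in Section A.2, let $O_w=(F_{-w}-F_w)/2$ and $\tau_w=\tanh([Z,w]/2)$. The identity $\cosh y-1=\sinh y\tanh(y/2)$ and the symmetry of $W$ give
$$\bar A-\bar k(0)A=\mathbb E_W\mathcal D(O_W\tau_W),$$
where $\mathcal D$ acts on $(X,X')$ only.

**Step 1.** Fix $w$. Since $O_w$ is antisymmetric, $O_w=\mathcal DO_w+o(X)-o(X')$ with $o(X)=\mathbb E[O_w\mid X]$. The inequality $|\tanh y-\tanh z|\le2|\tanh(y-z)|$ implies $\mathrm{Var}(\tau_w\mid X)\le2\|\tau_w\|_2^2$. Hence
$$\|\mathcal D(o(X)\tau_w)\|_2^2\le\mathbb E[o(X)^2\,\mathrm{Var}(\tau_w\mid X)]\le2\|O_w\|_2^2\|\tau_w\|_2^2 .$$
The same holds for $o(X')$. As $|\tau_w|\le1$, we obtain
$$\|\mathcal D(O_w\tau_w)\|_2\le\|\mathcal DO_w\|_2+3\|O_w\|_2\|\tau_w\|_2. \tag{A.12}$$

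**Step 2.** We bound the three norms on the right, now including the integration over $W$.

For fixed $U,U'$, the projection $\mathcal D$ maps $\tilde A-\bar A$ to $\mathcal DF_W-\bar A$. Hence $\|\mathcal DO_W\|_2\le\epsilon$.

Next write $k(x-y)=\langle\Phi(x),\Phi(y)\rangle$ in a real Hilbert space. Decompose $\Phi(\tilde X)=\chi_0+\chi_1+\chi_2$, where $\chi_0$ is the mean and $\chi_0+\chi_1$ is the conditional mean given $X$. Then $\|\chi_0\|^2=\tilde m\le\tilde\sigma$, and
$$\tilde A-\bar A=\langle\chi_2,\chi_2'\rangle+\langle\chi_1,\chi_2'\rangle+\langle\chi_2,\chi_1'\rangle$$
is an orthogonal sum. So the covariance operator of $\chi_2$ has Hilbert–Schmidt norm at most $\epsilon$, and $\mathbb E\langle\chi_2,\chi_0\rangle^2\le\tilde\sigma\epsilon$. Since $K_+-\bar k(Z)=\tilde A-\bar A+\langle\chi_2+\chi_2',\chi_0\rangle$, we get
$$\|O_W\|_2\le\|K_+-\bar k(Z)\|_2\le3\sqrt{\tilde\sigma\epsilon}.$$

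Finally, $|\tau_W|\le|K_+-K_-|/(K_++K_-)$ implies
$$2\tilde\sigma|\tau_W|\le|K_+-K_-|+|2\tilde\sigma-K_+-K_-|\le2|K_+-\tilde\sigma|+2|K_--\tilde\sigma|.$$
By (A.2), $\|\tau_W\|_2^2\le8\tilde v/\tilde\sigma$. Integrating (A.12) and using the Cauchy–Schwarz inequality proves (A.11).

**Step 3.** Let $\tilde R=\mathrm{dCor}^2_\gamma(\tilde X,\tilde Y)$, which we may assume to be positive. Since $\mathbb E[\tilde AA^{\tilde Y}_\gamma]=\mathbb E[\bar AA^{\tilde Y}_\gamma]$, we have $\|\bar A\|_2\ge\tilde R\tilde v$. Thus
$$\epsilon^2=\tilde v^2-\|\bar A\|_2^2\le2(1-\tilde R)\tilde v^2 .$$
By (A.11),
$$\|A/v-\tilde A/\tilde v\|_2\le2\|\tilde A-\bar k(0)A\|_2/\tilde v\le c(1-\tilde R)^{1/4},$$
and likewise for $Y$. The normalized centered kernels of two variables are at distance $\{2(1-\mathrm{dCor}^2_\gamma)\}^{1/2}$, so the triangle inequality completes the proof.

**Part (ii).** In Lemma A.2 take $\xi_1=\xi_2=\eta\sum_{i\le d}I_ie_i$, with independent Bernoulli(1/2) variables $I_i$. Let $U$ be uniform on $\{\pm re_i:i\le d\}$, and let $\lambda=\Lambda\,\mathbb E[k(Z_1)^2]$. The first limit in the lemma is $1/(1+\Lambda)$.

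Tilt the law of $Z_1$ by the density proportional to $k(Z_1)^2$. Its coordinates remain independent. They take each of the values $\pm\eta$ with probability $\kappa=1/(2+2e^{\eta^2})$, and are zero otherwise. Put $s=r\eta$ and $M(s)=1-2\kappa+2\kappa\cosh s$.

The ratio $k(Z_1+W_i)/k(Z_1)=k(W_i)e^{-[Z_1,W_i]}$ is at most $e^{2s}$. As $d\to\infty$, the four coordinates selected by $W_1$ and $W_2$ are distinct with probability tending to one, and then $k(W_i)=e^{-r^2}$. The second limit in the lemma therefore converges to
$$\frac{M(s)^4}{M(2s)^2+\Lambda}.$$
This tends to $\kappa^2$ as $r\to\infty$, and $\kappa^2\to1/16$ as $\eta\to0$. Since $\Lambda$ is arbitrary, the claim follows. $\square$

### A.6 Proof of Proposition 3.3

By homogeneity, let $\mu$ be a probability measure. For the empirical measures of an i.i.d. sample from $\mu$, both sides of the inequality converge in probability to their values at $\mu$. It therefore suffices to treat a finite sum $\mu=\sum_jp_j\delta_{x_j}$. Identify the span of the $x_j$, equipped with $[\cdot,\cdot]$, with $\mathbb R^d$. Then $\gamma$ becomes the standard normal law.

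Let $r=q/(q-1)$ and $G(y)=e^{-q|y|^2/2}$. The function $|\hat G|^q$ is proportional to the standard normal density. Applying (F1) to $\mu*G$ gives
$$\|\varphi_\mu\|_{L^q(\gamma)}\le\|\mu*G\|_{L^r(\mathbb R^d)}\big/\|G\|_{L^r(\mathbb R^d)}. \tag{A.13}$$
With $b_j=\sqrt{q-1}\,x_j$, define
$$F(y,s)=\log\sum_jp_j\,g(x_j)^{\frac{r-s}{r-1}}\exp\Big(y\cdot b_j-\frac s2|b_j|^2\Big),\qquad\Psi(s)=\frac1s\log\mathbb Ee^{sF(B_1,s)}.$$
Since $G^r$ is proportional to the density of $B_1/\sqrt{qr}$, the right side of (A.13) equals $e^{\Psi(r)}$.

The function $F$ is Lipschitz in $y$ and jointly convex in $(y,s)$. By (F2), $\Psi$ is a supremum of convex functions of $s>0$, so it is convex. Hence
$$\Psi(r)\le\frac{q-2}{q-1}\Psi(1)+\frac1{q-1}\Psi(2).$$
The claim now follows from the Gaussian integrals
$$e^{\Psi(1)}=\sum_jp_jg(x_j),\qquad e^{2\Psi(2)}=\sum_{i,j}p_ip_j\{g(x_i)g(x_j)\}^{2-q}k(x_i-x_j)^{q-1}.\qquad\square$$

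### A.7 Proof of Theorem 3.2

In this proof, $L^p$ norms refer to $\gamma$. Let $\mathbb M=(\mathbb P+\mathbb Q)/2$ be the law of $X$, and put $\Delta=\varphi_{\mathbb P}-\varphi_{\mathbb Q}$.

**Step 1.** We show that
$$\|\Delta\|_3\le18\sqrt v. \tag{A.14}$$
Let $\bar h=\mathbb Eh(X)$ and $\mathcal B=\{h<\bar h/2\}$. Chebyshev's inequality gives $\int_{\mathcal B}h^2\,\mathrm d\mathbb M\le\mathrm{Var}\,h(X)\le v$. For $\mu\in\{\mathbb P,\mathbb Q,\mathbb M\}$, let $\mu_0$ and $\mu_1$ be the restrictions of $\mu$ to $\mathcal B$ and to its complement. Note that $\mu\le2\mathbb M$.

Proposition 3.3 with $q=3$ and $g=1$ gives
$$\|\varphi_{\mu_0}\|_3^4\le16\Big(\int_{\mathcal B}h^2\,\mathrm d\mathbb M+\delta\Big)^2\le64v^2. \tag{A.15}$$
For $\mu_1$ use $g=\max(h,\bar h/2)$. Put $H=\int h\,\mathrm d\mu_1\le2\bar h$ and $b=\iint K_0\,\mathrm d\mu_1\mathrm d\mu_1$, so that $\|\varphi_{\mu_1}\|_2^2=H^2+b$. Expanding $K=h\otimes h+K_0$ gives
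$$\|\varphi_{\mu_1}\|_3^4\le H^2(H^2+2b+16\delta^2/\bar h^2)\le\|\varphi_{\mu_1}\|_2^4+64v^2 .$$
By (F3) with $p=3/2$, the function $F_\mu=|\varphi_{\mu_1}|^2$ satisfies
$$\Big\|F_\mu-\int F_\mu\,\mathrm d\gamma\Big\|_{3/2}\le\sqrt{128}\,v .$$

Let $\Delta_1=\varphi_{\mathbb P_1}-\varphi_{\mathbb Q_1}$. The parallelogram law gives $|\Delta_1|^2=2F_{\mathbb P}+2F_{\mathbb Q}-4F_{\mathbb M}$, and therefore
$$\|\Delta_1\|_3^2\le\|\Delta_1\|_2^2+8\sqrt{128}\,v .$$
By (3.1) and (A.15), $\|\Delta_1\|_2\le(2+2\sqrt8)\sqrt v$. Hence $\|\Delta_1\|_3^2\le150v$. Since $\sqrt{150}+2\sqrt8<18$, another use of (A.15) proves (A.14).

**Step 2.** We may assume $v>0$, since otherwise $\mathbb P=\mathbb Q$. We have $\tilde\Delta=\Delta\varphi_U$, and Proposition 3.3 gives $\|\varphi_U\|_3^2\le\alpha$. Two applications of Hölder's inequality, followed by (A.14) for $\tilde{\mathbb P},\tilde{\mathbb Q}$, yield
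$$\|\tilde\Delta\|_2^6\le\|\Delta\|_2^2\Big(\int|\tilde\Delta|^2|\varphi_U|\,\mathrm d\gamma\Big)^2\le\|\Delta\|_2^2\,\|\tilde\Delta\|_3^4\,\|\varphi_U\|_3^2\le18^4\|\Delta\|_2^2\,\tilde v^2\alpha .$$
By Proposition 2.2(i), $\alpha\le10\tilde v/v$. Dividing by $(4\tilde v)^3$ proves the first assertion, because $10\cdot18^4/16<41^3$.

**Step 3.** Under Assumption 1, the exponent $1/2$ follows from (3.1) and Theorem 2.1(i) with $V=0$.

For its optimality, work on the line spanned by $e_1$. Let $\mathbb P$ and $\mathbb Q$ be $\frac12\delta_0+\frac12N(\pm\tau,\tau^2)$, let $U\sim N(0,\tau^2)$, and let $\tau\to\infty$. Then $|\Delta(w)|=|\sin\tau w|\,e^{-\tau^2w^2/2}$, so both $\|\Delta\|_2^2$ and $\|\tilde\Delta\|_2^2$ are of exact order $\tau^{-1}$.

The kernel $K$ converges to the indicator that both observations come from the atom, so $v\to1/4$. On the other hand, $\tilde X-\tilde X'$ has a density bounded by $1/\tau$, so $\tilde v\le\tilde\sigma=O(\tau^{-1/2})$. Thus $\mathrm{SNR}_\gamma(\mathbb P,\mathbb Q)=O(\tau^{-1})$, while $\mathrm{SNR}_\gamma(\tilde{\mathbb P},\tilde{\mathbb Q})\ge c\,\tau^{-1/2}$. $\square$

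## B Auxiliary theoretical details

### B.1 Proof of Lemma A.1

Write $k(x-y)=\langle\Phi(x),\Phi(y)\rangle$ with $\|\Phi(x)\|=1$. The operator $K$ is positive semidefinite and has a positive kernel. Its largest eigenvalue $\lambda_1$ therefore has a unit eigenfunction $\psi\ge0$. Define
$$h(x)=\lambda_1^{-1/2}\,\mathbb E[k(x-X)\psi(X)].$$
Then $h=\sqrt{\lambda_1}\psi$ almost surely, and $0<h\le1$ because $\|\mathbb E[\psi(X)\Phi(X)]\|^2=\lambda_1$. The spectral theorem gives the statements on $K_0$ and $\delta$.

The operator $\mathbb E[\Phi(X)\otimes\Phi(X)]$ has the same nonzero eigenvalues as $K$. It is the sum of the covariance operator of $\Phi(X)$, whose Hilbert–Schmidt norm is $v$, and a rank one operator of norm $m$. Hence $\delta\le v$ and $\sigma\le v+m$.

Both terms in
$$\mathcal DK=(h-\mathbb Eh)\otimes(h-\mathbb Eh)+\mathcal DK_0$$
are positive semidefinite, so $\mathrm{Var}\,h(X)\le v\le\mathrm{Var}\,h(X)+\delta$. Finally,
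$$\mathrm{Var}\,h(X)=\lambda_1-m+\mathbb EK_0\le\sigma-m+\delta.\qquad\square$$

### B.2 Proof of Lemma A.2

Let $J_1,J_2$ be independent and uniform on $\{1,\dots,N\}$, independent of $(\xi_1,\xi_2)$. Put $p=1/(1+\sqrt\lambda)$ and, using an independent coin, define
$$(X,Y)=\begin{cases}(LJ_1e_1+\xi_1,\ LJ_1e_1+\xi_2)&\text{with probability }p,\\(-LJ_1e_1,\ -LJ_2e_1)&\text{with probability }1-p.\end{cases}$$
As $L\to\infty$, the kernel $k(\tilde X-\tilde X')$ tends to zero unless the two observations carry the same multiple of $Le_1$. The same holds for $\tilde Y$. Each multiple has probability at most $1/N$. Hence, after the limit $L\to\infty$, the last two terms of
$$\mathrm{dCov}^2_\gamma(\tilde X,\tilde Y)=\mathbb E[k(\tilde X-\tilde X')k(\tilde Y-\tilde Y')]+\mathbb Ek(\tilde X-\tilde X')\,\mathbb Ek(\tilde Y-\tilde Y')-2\,\mathbb E[k(\tilde X-\tilde X')k(\tilde Y-\tilde Y'')]$$
are $O(N^{-2})$, and likewise for the distance variances. Evaluating the first term gives
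$$\begin{aligned}N\,\mathrm{dCov}^2_\gamma(\tilde X,\tilde Y)&\to p^2\,\mathbb E[k(Z_1+W_1)k(Z_2+W_2)],\\
N\,\mathrm{dVar}^2_\gamma(\tilde X)=N\,\mathrm{dVar}^2_\gamma(\tilde Y)&\to p^2\,\mathbb E[k(Z_1+W_1)^2]+(1-p)^2\,\mathbb E[k(W_1)^2],\end{aligned}$$
as first $L\to\infty$ and then $N\to\infty$. The same computation with $U=V=0$ gives the error-free limit. A diagonal sequence completes the proof. $\square$
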